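# The surrogate duality gap for robust semi-definite optimization with centered uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how badly surrogate duality can fail for a robust linear matrix inequality in $m$ variables when the surrogate constraint may combine $k$ scenarios. The gap is the factor by which the robust feasible set must be dilated to recover a surrogate bound for every upper semicontinuous quasiconvex objective. We assume that the data are centered: the constant matrix is certain and positive definite, and the other matrices vary independently in compact convex sets symmetric about the origin. For each fixed $k$, the worst gap over all matrix sizes has exact order $m^{1/k}$. For one scenario it lies between $m$ and $17m$. For $k=\lfloor m^\alpha\rfloor$, where $0<\alpha<1$ and $1/\alpha$ is not an integer, it converges to $\lceil 1/\alpha\rceil$. Examples show that for data which are not centered, no bound in terms of $m$ and $k$ exists when $k<m$.

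*Keywords:* Robust optimization, surrogate duality, semi-definite programming, plank problem

## 1. Introduction

Duality theorems in robust optimization certify the optimal value by one scenario and one multiplier. Conditions for Lagrange duality of this kind are given in [5, 9, 10]. Suzuki, Kuroiwa and Lee [14] proved that surrogate duality holds for all upper semicontinuous (usc) quasiconvex objectives exactly when a certain cone is closed and convex. They also treated linear matrix inequalities whose coefficient matrices vary independently. Their condition cannot be weakened, so any improvement must allow an error or use more scenarios. We determine how much these two changes can achieve.

The closest quantitative results known to us concern packing problems. Bertsimas, Goyal and Lu [7] expressed the gap between static and adjustable solutions by a measure of nonconvexity. In the absence of first-stage variables, this is a gap for one scenario. Awasthi, Goyal and Lu [1] bounded it by a product of two logarithms under column-wise uncertainty. These results require nonnegative data.

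When signs vary, the problem is related to covering a convex body by planks. Ball's plank theorem [3] requires a centrally symmetric body, whereas normalized semi-definite multipliers in general form an asymmetric one. For general bodies the corresponding statement is Bang's affine plank conjecture [4], and the recent bound in [2] deteriorates with the dimension.

We consider *centered* data: the constant matrix is certain and positive definite, and each other matrix ranges over a compact convex set symmetric about the origin. An example is the matrix cube problem [6] with the $m$ side lengths as variables. Let $\Gamma(m,k)$ be the worst multiplicative gap for centered data with $m$ variables and $k$ scenarios. We prove that
$$\tfrac1{33}\,m^{1/k}\le\Gamma(m,k)\le Ck^5m^{1/k}$$
with an absolute constant $C$. The upper bound rests on a plank-type lemma in codimension $k$, proved with Newtonian potentials. We also prove that
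$$\lim_{m\to\infty}\Gamma(m,\lfloor m^\alpha\rfloor)=\lceil1/\alpha\rceil\qquad(0<\alpha<1,\ 1/\alpha\notin\mathbb Z).$$
All lower bounds use diagonal matrices and linear objectives, so they hold already for linear programs.

Section 2 defines the gap and reduces it to a problem on seminorms. Sections 3, 4 and 5 treat one scenario, $k$ scenarios, and polynomially many scenarios. Section 6 deals with data which are not centered.

## 2. Preliminaries

Let $S^n$ be the space of real symmetric $n\times n$ matrices and $T$ its positive semidefinite cone. We write $D_j$ for the diagonal matrix whose only nonzero entry is a $1$ in position $j$, and $|\cdot|$ for the Euclidean norm.

The data are $\mathcal V=\prod_{i=0}^m\mathcal V_i$, where each $\mathcal V_i\subset S^n$ is nonempty, compact and convex, and all matrices in $\mathcal V_0$ are positive definite. For a scenario $A\in\mathcal V$, put $A(x)=A_0+\sum_{i=1}^m x_iA_i$. The robust feasible set
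$$F=\{x\in\mathbb R^m\mid A(x)\in T,\ \forall A\in\mathcal V\}$$
contains $0$ in its interior. The following result is our point of departure, although the proofs do not use it.

**Theorem 1.** [14, Theorem 8] *The following conditions are equivalent:*

*(i) the cone $\{(-\mathrm{Tr}[ZA_1],\dots,-\mathrm{Tr}[ZA_m],\mathrm{Tr}[ZA_0]+\delta)\mid Z\in T,\ A\in\mathcal V,\ \delta\ge0\}$ is closed and convex,*

*(ii) for each usc quasiconvex $f$ with $\mathrm{dom}f\cap F\ne\emptyset$, there are $Z\in T$ and $A\in\mathcal V$ with $\inf_Ff=\inf\{f(x)\mid\mathrm{Tr}[ZA(x)]\ge0\}$.*

A *$k$-scenario surrogate set* is a set
$$H=\Big\{x\ \Big|\ \sum_{l=1}^k\mathrm{Tr}[Z_lA^l(x)]\ge0\Big\},\qquad Z_l\in T,\ A^l\in\mathcal V.$$
It always contains $F$. We call $\gamma\ge1$ *$k$-admissible* if, for every usc quasiconvex $f:\mathbb R^m\to[-\infty,\infty]$, some such $H$ satisfies
$$\inf_{\gamma F}f\le\inf_Hf\le\inf_Ff.$$
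The *gap* $\gamma_k(\mathcal V)$ is the infimum of the $k$-admissible numbers. The case $k=\gamma=1$ is exact surrogate duality. When a linear function is maximized, $\gamma$ bounds the ratio of the best surrogate bound to the robust optimal value.

The data are *centered* if $\mathcal V_0=\{A_0\}$ and $\mathcal V_i=-\mathcal V_i$ for $i\ge1$. We define $\Gamma(m,k)$ as the supremum of $\gamma_k(\mathcal V)$ over all $n$ and all centered data. It is nondecreasing in $m$, since sets $\mathcal V_i=\{0\}$ may be added.

Until Section 6 the data are centered. Put
$$h_0(Z)=\mathrm{Tr}[ZA_0],\qquad h_i(Z)=\max_{A_i\in\mathcal V_i}\mathrm{Tr}[ZA_i]\quad(i=1,\dots,m).$$
Then $h_0$ is linear and $h_1,\dots,h_m$ are seminorms. A *mixture* is a random matrix $X\in T$ with finitely many values, each satisfying $h_0(X)=1$.

**Lemma 1.** *For $\gamma\ge1$, the following conditions are equivalent:*

*(i) $\gamma$ is $k$-admissible,*

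*(ii) for every mixture $X$, there are $Z_1,\dots,Z_k\in T$ with*
$$\sum_lh_0(Z_l)\le\gamma,\qquad\sum_lh_i(Z_l)\ge\mathbb Eh_i(X)\quad(i=1,\dots,m),\tag{1}$$

*(iii) the conclusion of (ii) holds for every mixture with at most $m$ values.*

PROOF. A point $x$ lies in $F$ if and only if $\sum_i|x_i|h_i(Z)\le h_0(Z)$ for all $Z\in T$. Hence $F$ is the polar of
$$Y=\bigcup_{Z\in T,\ h_0(Z)=1}\ \prod_{i=1}^m[-h_i(Z),h_i(Z)].$$
This set is compact and star-shaped about $0$, so $F^\circ=\mathrm{co}\,Y$. By the Fenchel–Bunt form of Carathéodory's theorem for connected sets, every point of $F^\circ$ is a convex combination of at most $m$ points of $Y$.

The numbers $\mathrm{Tr}[Z_lA_i^l]$ range independently over the intervals $[-h_i(Z_l),h_i(Z_l)]$. The surrogate sets are therefore exactly the sets
$$\Big\{x\ \Big|\ \langle c,x\rangle\le\sum_lh_0(Z_l)\Big\}\quad\text{with}\quad|c_i|\le\sum_lh_i(Z_l).\tag{2}$$

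Assume (i), and put $y_i=\mathbb Eh_i(X)$. Then $y\in F^\circ$, and we may suppose $y\ne0$. Taking $f=-\langle y,\cdot\rangle$, we obtain a set (2) contained in $\{x\mid\langle y,x\rangle\le\gamma\}$. Thus $y=\lambda c$ for some $\lambda>0$ with $\lambda\sum_lh_0(Z_l)\le\gamma$. The matrices $\lambda Z_l$ satisfy (1), which proves (ii). Clearly (ii) implies (iii).

Assume (iii). The set $U=\{x\mid f(x)<\inf_{\gamma F}f\}$ is open, convex and disjoint from $\gamma F$. We need a surrogate set disjoint from $U$, and may suppose $U\neq\emptyset$. Since $0\in\mathrm{int}F$, separation gives $y\in F^\circ$ with $\langle y,x\rangle>\gamma$ on $U$. There is a mixture with at most $m$ values such that $|y_i|\le\mathbb Eh_i(X)$ for all $i$. By (1), we may take $c=y$ in (2), and this set misses $U$. ∎

Taking the $Z_l$ to be the values of $X$ multiplied by their probabilities shows that $\Gamma(m,k)=1$ for $k\ge m$.

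Our proofs of (1) use only that $h_1,\dots,h_m$ are seminorms. We may therefore replace any $h_i$ of mean zero by $|h_0|$ and rescale the others, so that
$$\mathbb Eh_i(X)=1\qquad(i=1,\dots,m).\tag{3}$$

The weights $1/j$ in the next lemma are modelled on the series representation of stable laws [11].

**Lemma 2.** *Let $X\in T$ take finitely many values and satisfy (3). Let $X_1,X_2,\dots$ be independent copies of $X$, and put $\tau_i=\min_{j\ge1}j/h_i(X_j)$. Then $\mathbb E\tau_i^2\le5$, and $\mathbb E[\tau_i^s\mid X_j]\le8s^s$ for all $j$ and all $s\ge1$.*

PROOF. Almost surely the minimum is finite and attained. For $t>0$,
$$\mathbb P[\tau_i>t]\le\exp\Big(-\sum_{j\ge1}\mathbb P[th_i(X)\ge j]\Big)=\exp\big(-\mathbb E\lfloor th_i(X)\rfloor\big)\le e^{1-t}.$$
Omitting one term of the sum gives $\mathbb P[\tau_i>t\mid X_j]\le e^{2-t}$. Integrating these tail bounds proves the assertions. ∎

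We attach the following notation to such a sample. Let $j_i$ be the first index attaining $\tau_i$, and let $N=\max_ij_i$. Choose a linear functional $\varphi_i$, depending only on $X_{j_i}$, with $|\varphi_i|\le h_i$ and $\varphi_i(X_{j_i})=h_i(X_{j_i})$. Put $\ell_{ij}=\varphi_i(X_j)$ and $\ell_i=(\ell_{ij})_{j\le N}$. Then
$$|\ell_{ij}|\le h_i(X_j),\qquad\ell_{ij_i}=j_i/\tau_i.\tag{4}$$
For $z=(z_1,\dots,z_N)\in(\mathbb R^k)^N$, write $L_iz=\sum_j\ell_{ij}z_j\in\mathbb R^k$. If all coordinates $z_{jl}$ are nonnegative, then
$$Z_l=\sum_jz_{jl}X_j\in T\quad\text{and}\quad\sum_lh_i(Z_l)\ge\sum_l|\varphi_i(Z_l)|\ge|L_iz|.\tag{5}$$

## 3. The gap with one scenario

We begin with Bang's choice of signs [4], applied around a point which keeps all candidates nonnegative. Nazarov [12] used Bang's method for related problems on integrable functions.

**Lemma 3.** *Let $\ell_1,\dots,\ell_m\in\mathbb R^N$ be nonzero and $w_1,\dots,w_N>0$. There is $z\in\mathbb R_+^N$ with $|\langle\ell_i,z\rangle|\ge1$ for all $i$ and*
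$$\sum_jz_j\le2\sum_i\frac{\sum_jw_j|\ell_{ij}|}{\sum_jw_j\ell_{ij}^2}.\tag{6}$$

PROOF. Put $G_{ii'}=\sum_jw_j\ell_{ij}\ell_{i'j}$, $a_i=1/G_{ii}$ and $y_j=w_j\sum_ia_i|\ell_{ij}|$. Choose signs $\varepsilon_i$ maximizing
$$\sum_{i,i'}G_{ii'}a_ia_{i'}\varepsilon_i\varepsilon_{i'}+2\sum_ia_i\varepsilon_i\langle\ell_i,y\rangle,$$
and let $z_j=y_j+w_j\sum_i\varepsilon_ia_i\ell_{ij}$. Then $0\le z_j\le2y_j$, which gives (6). Reversing $\varepsilon_i$ cannot increase the maximized expression, so
$$\varepsilon_i\Big(\langle\ell_i,y\rangle+\sum_{i'\ne i}G_{ii'}a_{i'}\varepsilon_{i'}\Big)\ge0.$$
Hence $\varepsilon_i\langle\ell_i,z\rangle\ge a_iG_{ii}=1$. ∎

**Theorem 2.** *For every $m\ge1$, the worst gap for centered data satisfies $m\le\Gamma(m,1)\le17m$.*

PROOF. Let $X$ be a mixture satisfying (3), and take a sample as in Lemma 2. Apply Lemma 3 with $w_j=j^{-2}$. By (4), the $i$-th denominator in (6) is at least $\tau_i^{-2}$. So (5) gives $Z\in T$ with $h_i(Z)\ge1$ for all $i\geq1$ and
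$$h_0(Z)\le2\sum_{i=1}^m\sum_{j\ge1}j^{-2}\tau_i^2h_i(X_j).$$
When the other samples are fixed, $\tau_i$ is a nonincreasing function of $h_i(X_j)$. Chebyshev's association inequality gives $\mathbb E[\tau_i^2h_i(X_j)]\le\mathbb E\tau_i^2\le5$. The right side above thus has mean at most $10m\pi^2/6<17m$. Some sample therefore yields (1) with $\gamma=17m$.

For the lower bound, let $n=2$, $A_0=I$ and $\mathcal V_i=[-B_i,B_i]$, where
$$B_i=\mathrm{diag}(1-t_i,-t_i),\qquad t_i=\frac{2i-1}{2m}.$$
If $X$ is uniform on $\{D_1,D_2\}$, then $\mathbb Eh_i(X)=1/2$. For nonzero $Z\in T$, put $t=Z_{11}/\mathrm{Tr}Z\in[0,1]$. Then $h_i(Z)=|t-t_i|\,\mathrm{Tr}Z$, which is at most $\mathrm{Tr}Z/(2m)$ for some $i$. Hence (1) forces $\gamma\ge m$. ∎

**Remark 1.** If every $\mathcal V_i$, $i\geq1$, is a segment, as in the matrix cube problem, then $\gamma_1(\mathcal V)\le2m$. In this case $h_i=|\varphi_i|$ with $\varphi_i$ linear. Let $X$ satisfy (3) and take the value $X^{(j)}$ with probability $p_j$. Put $\ell_{ij}=\varphi_i(X^{(j)})$, $W_j=\sum_i|\ell_{ij}|$ and $w_j=p_j/W_j$, omitting indices with $W_j=0$. Since $\sum_jp_jW_j=m$, the Cauchy–Schwarz inequality shows that each denominator in (6) is at least $1/m$. The numerators sum to at most $1$.

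## 4. The gap with $k$ scenarios

For $k\ge2$, we start from a random point of the positive orthant and move it to a maximizer of a potential. For $k=2$ the potential is logarithmic, as in the proofs of complex plank theorems in [13, 8]. For $k\ge3$ we use the Newtonian potential. The main difficulty is to remain in the orthant, and part (ii) of the next lemma provides the coordinatewise control needed for this.

**Lemma 4.** *Let $k\ge2$, $\ell_1,\dots,\ell_m\in\mathbb R^N$, $a_1,\dots,a_m>0$ and $w_1,\dots,w_N>0$. Let $y\in(\mathbb R^k)^N$ satisfy $L_iy\ne0$ for all $i$, where $L_iy=\sum_j\ell_{ij}y_j$. Put*
$$\mathcal E=\sum_ia_i|L_iy|^{2-k},\qquad\Phi_j=\sum_ia_i|\ell_{ij}|\,|L_iy|^{1-k}.$$
*Then there is $u\in(\mathbb R^k)^N$ such that*

*(i) $|L_i(y+u)|^k\ge2^{-k}a_iw_j\ell_{ij}^2$ for all $i$ and $j$,*

*(ii) $|u_j|\le\rho^{1-k}w_j\Phi_j+8k3^k\rho\sqrt{w_j\mathcal E}$ for all $j$ and all $\rho\in(0,1/2]$.*

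PROOF. Write $\|u\|^2=\sum_j|u_j|^2/w_j$, and use the same notation for vectors in $\mathbb R^N$. Let $\psi(r)=\ln r$ if $k=2$ and $\psi(r)=-r^{2-k}/(k-2)$ if $k\ge3$, with $\psi(0)=-\infty$. Thus $\psi'(r)=r^{1-k}$. The function
$$J(u)=\sum_ia_i\psi(|L_i(y+u)|)-\tfrac12\|u\|^2$$
is usc, is finite at $0$, and tends to $-\infty$ at infinity. Let $u$ be a maximizer, and put
$$z=y+u,\qquad r_i=|L_iz|>0,\qquad\mu_i=a_ir_i^{2-k},\qquad\mu(S)=\sum_{i\in S}\mu_i.$$
We have $\sum_i\mu_i\le\mathcal E$. This is an equality for $k=2$, and it follows from $J(u)\ge J(0)$ for $k\ge3$.

Let $\xi$ be uniform on the unit sphere of $\mathbb R^k$. Newton's mean value formula states that
$$\mathbb E\psi(|x+s\xi|)=\psi(\max\{|x|,|s|\}).$$
For $v\in\mathbb R^N$, compare $u$ with the random point $(u_j+2v_j\xi)_j$ and take expectations. This gives
$$\sum_ia_i\big[\psi(\max\{r_i,2|\langle\ell_i,v\rangle|\})-\psi(r_i)\big]\le2\|v\|^2.$$
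Every term on the left is nonnegative. If $|\langle\ell_i,v\rangle|\ge r_i$, the $i$-th term is at least $a_i[\psi(2r_i)-\psi(r_i)]\ge2^{1-k}\mu_i$. Put $K=2^{k/2}$. Replacing $v$ by $v/s$, we obtain
$$\mu\{i\mid|\langle\ell_i,v\rangle|\ge sr_i\}\le K^2\|v\|^2/s^2\qquad(s>0).\tag{7}$$
If $\ell_{ij}\neq0$, take for $v$ the $j$-th unit vector and $s=|\ell_{ij}|/r_i$. Then (7) gives $a_ir_i^{2-k}\le2^kr_i^2/(w_j\ell_{ij}^2)$. This proves (i).

For any set $S$ of indices, integration of (7) yields
$$\sum_{i\in S}\mu_i\frac{|\langle\ell_i,v\rangle|}{r_i}\le\int_0^\infty\min\Big\{\mu(S),\frac{K^2\|v\|^2}{s^2}\Big\}\,ds=2K\|v\|\sqrt{\mu(S)}.\tag{8}$$
Since $J$ is differentiable at $u$, we also have
$$u_j=w_j\sum_i\mu_i\ell_{ij}\frac{L_iz}{r_i^2}.\tag{9}$$
Let $u^l=(u_{jl})_j\in\mathbb R^N$ for $l=1,\dots,k$. By (9) and (8),
$$\|u^l\|^2\le\sum_i\mu_i\frac{|\langle\ell_i,u^l\rangle|}{r_i}\le2K\|u^l\|\sqrt{\mathcal E},$$
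so $\|u^l\|^2\le4K^2\mathcal E$.

Now let $S=\{i\mid r_i<\rho|L_iy|\}$. For $i\in S$ we have $|L_iu|\ge(1/\rho-1)r_i\ge r_i/(2\rho)$. Hence $|\langle\ell_i,u^l\rangle|\ge r_i/(2\rho\sqrt k)$ for some $l$. Applying (7) to each $u^l$ gives
$$\mu(S)\le16k^2K^4\rho^2\mathcal E.$$
In (9), the indices outside $S$ contribute at most $\rho^{1-k}w_j\Phi_j$ to $|u_j|$. By (8) with the $j$-th unit vector, those in $S$ contribute at most
$$2K\sqrt{w_j\mu(S)}\le8kK^3\rho\sqrt{w_j\mathcal E}.$$
As $K^3\le3^k$, this proves (ii). ∎

**Theorem 3.** *There is an absolute constant $C$ such that, for all $m,k\ge1$, the worst gap for centered data satisfies*
$$\tfrac1{33}\,m^{1/k}\le\Gamma(m,k)\le Ck^5m^{1/k}.$$

PROOF. By Theorem 2, we may assume $k\ge2$. We first prove the upper bound. Let $X$ be a mixture satisfying (3).

*Step 1: a change of density.* Put $g=\frac12(h_0+\frac1m\sum_{i\ge1}h_i)$, so that $\mathbb Eg(X)=1$. Replace each value $V$ of $X$ by $V/g(V)$, and multiply its probability by $g(V)$. The new random matrix, again called $X$, satisfies (3) and, for each of its values,
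$$h_0(X)\le2,\qquad\sum_{i=1}^mh_i(X)\le2m.\tag{10}$$
Take a sample of this $X$ as in Lemma 2, with the notation of (4).

*Step 2: parameters.* Put
$$\beta=(k+1)^{-3},\qquad q=1+\frac1k,\qquad\theta=1-\frac1{2k+2},\qquad M=280k(k+3)^{k+3}.$$
Let $M'=(2k+2)M$, and define $\kappa$ by $M'\kappa=(8k3^k)^{-2}$. Then $\kappa^{-1/k}\le C_0k$ for an absolute constant $C_0$. Set
$$b_j=j^{-1-\beta},\qquad w_j=j^{-2+(k-1)\beta},\qquad a_i=\frac\kappa m\,\tau_i^2\,j_i^{-(k-1)\beta},$$
and let $\sigma_i=b_{j_i}\ell_{ij_i}=j_i^{-\beta}/\tau_i$. By (4),
$$a_iw_{j_i}\ell_{ij_i}^2=\frac\kappa m,\qquad a_i\sigma_i^{2-k}\le\frac\kappa m\tau_i^k,\qquad a_i\sigma_i^{1-k}=\frac\kappa m\tau_i^{k+1}.\tag{11}$$

*Step 3: the starting point.* Choose $y_j$ uniformly in $[b_j,2b_j]^k$, independently of each other and of the sample. Given the sample and all $y_j$ with $j\ne j_i$, the vector $L_iy$ is uniform on a cube of side $\sigma_i$. The unit sphere has area less than $34$ in every dimension. Hence, for $0\le s\le k-1/k$, the expectation over $y$ satisfies
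$$\mathbb E_y|L_iy|^{-s}\le\sigma_i^{-s}\Big(1+\int_{|x|\le1}|x|^{-s}dx\Big)\le35k\,\sigma_i^{-s}.$$
We use this with $s=k-2$ and with $s=q(k-1)=k-1/k$. Since $q(k+1)\le k+3$, (11) and Lemma 2 give
$$\mathbb E\,\mathcal E\le M\kappa,\qquad\mathbb E\big[(a_i|L_iy|^{1-k})^q\mid X_j\big]\le M(\kappa/m)^q.$$

For every $j\ge1$, put $\Psi_j=\sum_ih_i(X_j)\,a_i|L_iy|^{1-k}$. Then $\Phi_j\le\Psi_j$ for $j\le N$. Minkowski's inequality, conditional on $X_j$, together with (10) gives $\mathbb E\Psi_j^q\le M(2\kappa)^q$. As $q\theta=1+1/(2k)$,
$$\mathbb E\Big[\frac{\mathcal E}\kappa+\sum_{j\ge1}\Big(\frac{\Psi_j}{2\kappa j^\theta}\Big)^q\Big]\le M+M(1+2k)=M'.$$
We can therefore fix a sample and a point $y$, with all $L_iy\neq0$, such that
$$\mathcal E\le M'\kappa,\qquad\Phi_j\le2M'\kappa j^\theta\quad(j\le N).\tag{12}$$

*Step 4: the correction.* Let $u$ be given by Lemma 4. For the index $j$, use part (ii) with
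$$\rho=\frac{b_j}{2\sqrt{w_j}}=\tfrac12j^{-(k+1)\beta/2}\le\tfrac12.$$
By (12) and the choice of $\kappa$, the second term in (ii) is at most $b_j/2$. The first term is at most $2^kM'\kappa\,b_j\,j^\eta$, where
$$\eta=\frac{(k^2+2k-1)\beta}2-\frac1{2k+2}<0.$$
It too is at most $b_j/2$. Hence $|u_j|\le b_j$, and $z=y+u$ satisfies $z_j\in[0,3b_j]^k$.

By (10), (11) and Lemma 4(i), the matrices in (5) satisfy
$$\sum_lh_0(Z_l)\le6k\sum_jb_j\le6k(1+1/\beta),\qquad\sum_lh_i(Z_l)\ge\tfrac12(\kappa/m)^{1/k}.$$
After rescaling, (1) holds with
$$\gamma=12k(1+1/\beta)(m/\kappa)^{1/k}\le Ck^5m^{1/k}.$$

*Step 5: the lower bound.* Let $p=\lfloor m^{1/k}/(6e)\rfloor$. If $p=0$, the bound follows from $\Gamma\ge1$. Otherwise put $n=k+1$ and $R=np$, and let $\mathcal A$ be the set of $a\in\mathbb Z^n$ with $\sum_j|a_j|=R$ and $a_1\ge0$. Its cardinality is at most
$$2^k\binom{R+k}k\le(6ep)^k\le m.$$
Take $A_0=I$ and $\mathcal V_a=[-\mathrm{diag}\,a,\mathrm{diag}\,a]$ for $a\in\mathcal A$. If $X$ is uniform on $\{D_1,\dots,D_n\}$, then $\mathbb Eh_a(X)=p$.

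Let $Z_1,\dots,Z_k\in T$. Since $n>k$, there is a real vector $v$ orthogonal to their $k$ diagonals, with $\sum_j|v_j|=R$ and $v_1\ge0$. Round the numbers $|v_j|$ to adjacent integers, preserving their sum, and restore the signs. This gives $a\in\mathcal A$ with $\max_j|a_j-v_j|\le1$, so $h_a(Z_l)\le\mathrm{Tr}Z_l$ for all $l$. Thus (1) forces $\gamma\ge p\ge m^{1/k}/(12e)\ge m^{1/k}/33$. ∎

**Remark 2.** The lower bounds in this paper remain valid if one keeps the $k$ matrix inequalities $A^l(x)\in T$ in full. They are witnessed by linear objectives, and $x=0$ is strictly feasible. By semi-definite programming duality, any finite bound given by the $k$ inequalities is also given by a surrogate set.

## 5. The gap with polynomially many scenarios

When $k$ is a power of $m$, the gap counts the ranges of magnitude of the values $h_i(X)$ which must be handled separately. Coefficients spread over many magnitudes are also a source of the logarithmic losses in [1].

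**Theorem 4.** *Let $m\ge2$ and $d\ge1$ be integers. The worst gap for centered data has the following bounds.*

*(i) If $0<\varepsilon\le1/2$ and $k\ge17\varepsilon^{-4}d\,m^{1/d}\ln m$, then $\Gamma(m,k)\le d(1-\varepsilon)^{-4}$.*

*(ii) If $R\ge2$ is an integer and $m\ge2R^{d-1}$, then $\Gamma(m,k)\ge d-(d-1)k/R$.*

PROOF. (i) Take a mixture with $N\le m$ values and probabilities $p_j$. Replace $p_j$ by $(1-\varepsilon)p_j+\varepsilon/N$. Each mean $\mathbb Eh_i(X)$ keeps at least a fraction $1-\varepsilon$ of its value, so it suffices to prove (1) for the new mixture with $\gamma=d(1-\varepsilon)^{-3}$. After the normalization (3), we have $h_i(X)\le m/\varepsilon$.

Let $R=\lceil m^{1/d}\rceil$. The values of $h_i(X)$ are covered by the intervals
$$I_1=[0,R/\varepsilon^2],\qquad I_s=(R^{s-1}/\varepsilon^2,R^s/\varepsilon^2]\quad(s=2,\dots,d).$$
Fix $s$, put $\nu=R^{s-1}$, and let $Z$ be the average of independent copies $X_1,\dots,X_\nu$ of $X$. Then $h_0(Z)=1$. For a given $i$, let $\Omega_r$ be the event that
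$$h_i(X_r)\in I_s\quad\text{and}\quad\sum_{r'\ne r}h_i(X_{r'})\le\nu/\varepsilon.$$
If $s\ge2$, then $h_i(X_r)>\nu/\varepsilon^2$ on $\Omega_r$. So these events are disjoint, and the triangle inequality gives $h_i(Z)\ge(1-\varepsilon)h_i(X_r)/\nu$ on $\Omega_r$. Both statements are trivial for $s=1$. Therefore
$$Q=\frac{1-\varepsilon}\nu\sum_r\mathbf 1_{\Omega_r}h_i(X_r)\quad\text{satisfies}\quad0\le Q\le\min\{h_i(Z),R/\varepsilon^2\}.$$
The second condition in $\Omega_r$ is independent of $X_r$ and, by Markov's inequality, has probability at least $1-\varepsilon$. Hence
$$\mathbb EQ\ge(1-\varepsilon)^2\,\mathbb E\big[h_i(X)\mathbf 1_{\{h_i(X)\in I_s\}}\big].$$

For each $s$, draw $P=\lfloor k/d\rfloor>8\varepsilon^{-4}R\ln m$ such matrices $Z$, all independently. For each $i$, the sum of the corresponding $dP$ variables $Q$ has mean at least $(1-\varepsilon)^2P\geq P/4$. By Chernoff's inequality, it is less than $(1-\varepsilon)^3P$ with probability at most
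$$\exp\big(-\varepsilon^4P/(8R)\big)<1/m.$$
Some draw thus has $\sum_lh_i(Z_l)\ge(1-\varepsilon)^3P$ for all $i$, while $\sum_lh_0(Z_l)=dP$. Rescaling proves (1).

(ii) Let $n=R^{d-1}$ and $A_0=I$. For each $s=0,\dots,d-1$, partition $\{1,\dots,n\}$ into blocks of size $R^s$. There are at most $2R^{d-1}\le m$ blocks in all. For each block $B$, take $\mathcal V_B=\mathrm{co}\{\pm D_j\mid j\in B\}$, so that $h_B(Z)=\max_{j\in B}Z_{jj}$ on $T$. If $X$ is uniform on $\{D_1,\dots,D_n\}$ and $B$ has size $R^s$, then $\mathbb Eh_B(X)=t_s:=R^s/n$.

Put $t_{-1}=0$ and $\chi_s(t)=\max\{\min\{t,t_s\}-t_{s-1},0\}$. Then $\sum_s\chi_s(t)\le t$ for $t\ge0$. If (1) holds, each block of size $R^s$ satisfies
$$\sum_l\sum_{j\in B}\chi_s((Z_l)_{jj})\ge\sum_l\min\{h_B(Z_l),t_s\}-kt_{s-1}\ge t_s-kt_{s-1}.$$
There are $1/t_s$ blocks of this size. Summing over all blocks gives
$$\gamma\ge\sum_l\mathrm{Tr}Z_l\ge1+(d-1)(1-k/R).\qquad∎$$

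**Corollary 1.** *Fix an integer $d\ge2$. Suppose that $m\to\infty$, $k/(m^{1/d}\ln m)\to\infty$ and $k/m^{1/(d-1)}\to0$. Then $\Gamma(m,k)\to d$. In particular, if $0<\alpha<1$ and $1/\alpha\notin\mathbb Z$, then*
$$\lim_{m\to\infty}\Gamma(m,\lfloor m^\alpha\rfloor)=\lceil1/\alpha\rceil.$$

PROOF. Apply Theorem 4(i) with arbitrarily small $\varepsilon$, and Theorem 4(ii) with $R=\lfloor(m/2)^{1/(d-1)}\rfloor$. ∎

**Remark 3.** In the worst case, $m^{0.99}$ scenarios are thus asymptotically no better than $m^{0.51}$: both leave a gap of $2$. By Theorem 4(ii) with $d=2$, any fixed guarantee below $2$ requires a number of scenarios proportional to $m$.

## 6. Data which are not centered

The upper bounds survive bounded asymmetry. Suppose that $\mathcal V_0=\{A_0\}$ and $-\mathcal V_i\subset\lambda\mathcal V_i$ for $i\geq1$, where $\lambda\ge1$. The sets $\mathcal W_i=\mathcal V_i\cap(-\mathcal V_i)$ define centered data with $\mathcal W_i\subset\mathcal V_i\subset\lambda\mathcal W_i$. Their robust feasible set lies in $\lambda F$, and their surrogate sets are also surrogate sets for $\mathcal V$. Hence
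$$\gamma_k(\mathcal V)\le\lambda\,\Gamma(m,k).$$

However, neither requirement in the definition of centered data can simply be dropped. In both examples below, $k<m$, $n=m$, $M\ge1$ is arbitrary, and $f(x)=-\sum_ix_i$.

**Example 1.** Here the constant matrix is uncertain. Let $\mathcal V_i=[-D_i,D_i]$ for $i\ge1$, and
$$\mathcal V_0=\Big\{MI-(M-1)\,\mathrm{diag}\,t\ \Big|\ t\in\mathbb R_+^m,\ \sum_jt_j=1\Big\}.$$
Then $F=[-1,1]^m$. Each $t$ has at most one coordinate greater than $1/2$. Given $k$ scenarios with parameters $t^1,\dots,t^k$, there is thus an index $j$ with $t^l_j\le1/2$ for all $l$. The point with $x_j=M/2$ and all other coordinates zero satisfies all $k$ matrix inequalities. Hence $\gamma_k(\mathcal V)\ge M/(2m)$.

**Example 2.** Here each uncertainty set is a segment with the origin as an endpoint. Let $\mathcal V_0=\{I\}$ and
$$\mathcal V_i=\{t_i(MI-(M+1)D_i)\mid0\le t_i\le1\}.$$
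Every $x\in F$ has $x_i\le1$ for all $i$. Given $t^1,\dots,t^k\in[0,1]^m$, mark one largest coordinate of each, and let $j$ be an unmarked index. Put $x_j=M$ and $x_i=1$ for $i\ne j$. The $j$-th diagonal entry of $A^l(x)$ is
$$1-Mt_j^l+M\sum_{i\ne j}t_i^l\ge1,$$
and for $i\ne j$ the $i$-th entry is at least $1-t_i^l\ge0$. So $x$ satisfies all $k$ matrix inequalities, and $\gamma_k(\mathcal V)\ge M/m$.

## 7. Conclusion

For centered semi-definite data, the constraint qualification of [14] can be removed at the price of a dilation of order $m$, and this order is optimal. With any fixed number $k$ of scenarios, the optimal order is $m^{1/k}$. With $\lfloor m^\alpha\rfloor$ scenarios, $0<\alpha<1$, the worst gap tends to $\lceil1/\alpha\rceil$ whenever $1/\alpha$ is not an integer. For general data, even $m-1$ scenarios give no bound in terms of $m$.

We have not determined the best constant in Theorem 2, the best dependence on $k$ in Theorem 3, or the limit in Corollary 1 when $1/\alpha$ is an integer.
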